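\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{exttheorem}{Extended Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\title{A short proof of the distributional CLT by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference under random, dense distributional shifts rests on the distributional
central limit theorem of Jeong and Rothenh\"ausler. Their proof verifies
Lindeberg's condition for bounded test functions, computes a limiting covariance,
and then removes the boundedness assumption. We show that the theorem follows
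from the ordinary i.i.d.\ central limit theorem once the random weights are
attached to a sorted uniform sample. The argument takes about a page and keeps
the original assumptions. It also explains the product form of the covariance. We
add a short proof of the associated $t$-approximation for estimated dataset
weights.
\end{abstract}

\section{Introduction}

Datasets collected at different times or places seldom follow the same
distribution. For example, two hospitals may use one protocol and still see
patient populations that differ in many small ways. \citet{JR24} describe such
differences by cutting a target distribution into $m$ bins of equal probability
and giving each bin a random weight. Their main result, the \emph{distributional
CLT}, states that sample means from several perturbed distributions are
asymptotically jointly Gaussian. Each limiting covariance is a product of two
factors, one from the weights and one from the test functions.

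The weights are i.i.d.\ across bins, but each is multiplied by the average of the
test function over its own bin. These averages vary with the bin and with $m$,
and they need not stay bounded. The summands are therefore not identically
distributed, and most of the original proof is spent on this difficulty.

In this paper we remove the difficulty by a coupling. Draw $m$ independent
uniform points, and let the $j$-th smallest stand in for the $j$-th bin. The error
is negligible for every square-integrable test function. When the terms of the
resulting sum are listed in the order in which the points were drawn, they are
exactly i.i.d.

\subsection{Summary of contributions}

Our contribution is a proof of the distributional CLT, together with its
vector-valued extension, under the original second-moment assumptions. It consists
of one elementary lemma, two variance bounds and the i.i.d.\ CLT. There is no
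truncation, no Lindeberg condition and no limit of covariance matrices to
compute. Every estimate concerns one dataset and one real-valued function.

The proof yields more than convergence in distribution: it expresses each sample
mean, to first order, as an explicit i.i.d.\ average. A second use of the same
lemma covers the regimes in which sampling error is not negligible. We also
include a short proof of the second theorem of \citet{JR24}, using a regression
argument known in portfolio theory.

Section~\ref{sec:model} states the model and the main theorem.
Section~\ref{sec:ood} treats inference for dataset weights, and
Section~\ref{sec:discussion} compares the proofs. Complete proofs are in the
Appendix.

\subsection{Related work}

The perturbation model is due to \citet{JR22}, who prove a CLT for a single
perturbed distribution when the sample size is proportional to $m$.
Theorems~\ref{thm:clt} and~\ref{thm:t} below are Theorems~1 and~2 of
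\citet{JR24}. Our two variance bounds also occur in their proof, where they
control the truncation error and the sampling error. Further versions of the CLT,
for other regimes or partitions, are stated by \citet{JER24}, \citet{ZR25,ZR26}
and \citet{JinR26}. We cite these for their statements; our step-by-step
comparison is with the proof in \citet{JR24}.

The coupling comes from the theory of rank tests. \citet{Hajek61} showed that a
linear rank statistic is close in mean square to a sum of independent variables,
obtained by replacing ranks with the underlying uniform variables; see also
\citet[Chapter~13]{vdV98}. Our Lemma~\ref{lem:quantile} is a version of that
approximation, and we prove it in full. \citet{MN92} applied rank theory to
randomly weighted means in the bootstrap. What we add is the observation that, in
the perturbation model, H\'ajek's device produces an exactly i.i.d.\ sum. We are
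not aware of an earlier proof of the distributional CLT along these lines.

The optimal dataset weights in Section~\ref{sec:ood} solve the same problem as a
global minimum variance portfolio. The idea of obtaining their estimator's
distribution from a Gaussian linear regression is that of \citet{KM06}; see also
\citet{Frahm10}.

\section{Distributional Uncertainty}\label{sec:model}

We work in the model of \citet{JR24}. Let $\PP^0$ be a distribution on a Polish
space $\mathcal D$. Fix a Borel map $h:[0,1]\to\mathcal D$ that sends the uniform
distribution to $\PP^0$, and put $I_j=((j-1)/m,\,j/m]$. The data arise in two
stages.

\begin{enumerate}
\item The weight vectors $W_j=(W_j^1,\dots,W_j^K)^\intercal$, $j=1,\dots,m$, are
i.i.d.\ copies of a fixed vector $(W^1,\dots,W^K)^\intercal$. Its coordinates are
positive, have finite variance, and may be dependent. With
$\bar W^k=m^{-1}\sum_j W_j^k$, the perturbed distribution $\PP^k$ is defined by
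\begin{equation}\label{eq:model}
 \EE^k[\phi]=\sum_{j=1}^m\frac{W_j^k}{\bar W^k}\int_{I_j}\phi(h(u))\,du .
\end{equation}
\item Given all the weights, the $k$-th dataset $D_{k1},\dots,D_{kn_k}$ is an
i.i.d.\ sample from $\PP^k$.
\end{enumerate}
Unless stated otherwise, limits are taken as $m\to\infty$ with
$m/\min_k n_k\to0$. Define
\[
 \Sigma^W_{kk'}=\frac{\mathrm{Cov}(W^k,W^{k'})}{E[W^k]\,E[W^{k'}]} .
\]
Dividing each $W^k_j$ by its mean changes neither $\PP^k$ nor $\Sigma^W$, so we
assume from now on that $E[W^k]=1$.

\paragraph{Notation.} The symbols $P$ and $E$ refer to all sources of randomness
together. Means under $\PP^0$ and $\PP^k$ are written $\EE^0$ and $\EE^k$, and
$\hat\EE^k[\phi]=n_k^{-1}\sum_i\phi(D_{ki})$. For a function on $[0,1]$,
$\|\cdot\|$ is the $L^2$ norm and integrals are Lebesgue integrals. For a vector,
$\|\cdot\|_2$ is the Euclidean norm. The entrywise and Kronecker products are
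$\odot$ and $\otimes$.

\begin{theorem}[Distributional CLT]\label{thm:clt}
Let $\phi_1,\dots,\phi_K:\mathcal D\to\RR$ be Borel functions that are
square-integrable under $\PP^0$, and let $\phi=(\phi_1,\dots,\phi_K)^\intercal$.
Then
\[
 \sqrt m\,\Big(\hat\EE^k[\phi_k]-\EE^0[\phi_k]\Big)_{k=1}^K
 \xrightarrow{d}N\big(0,\ \Sigma^W\odot\Var_{\PP^0}(\phi)\big).
\]
\end{theorem}

\begin{remark}[Why the covariance is a product]
The proof constructs i.i.d.\ pairs $(\tilde W_i,\tilde D_i)$, in which
$\tilde W_i$ has the law of the weights and is independent of
$\tilde D_i\sim\PP^0$, such that
\[
 \hat\EE^k[\phi_k]-\EE^0[\phi_k]
 =\frac1m\sum_{i=1}^m(\tilde W_i^k-1)\big(\phi_k(\tilde D_i)-\EE^0[\phi_k]\big)
 +o_P(m^{-1/2}).
\]
Each summand is a product of two independent centered variables, so the
covariances multiply.
\end{remark}

\begin{remark}[Other regimes]\label{rem:regimes}
Suppose that the datasets are independent given the weights, and let
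$m,n_1,\dots,n_K\to\infty$ at arbitrary rates. If $a_m>0$ satisfies
$a_m/m\to c_0$ and $a_m/n_k\to c_k$, with all limits finite, then
\[
 \sqrt{a_m}\,\Big(\hat\EE^k[\phi_k]-\EE^0[\phi_k]\Big)_{k=1}^K\xrightarrow{d}
 N\Big(0,\ \big(c_0\Sigma^W+\mathrm{diag}(c_1,\dots,c_K)\big)
 \odot\Var_{\PP^0}(\phi)\Big).
\]
Limits of this form for proportional rates are due to \citet{JR22} and
\citet{ZR25}. Appendix~\ref{app:regimes} derives the display from the lemma used
for Theorem~\ref{thm:clt}.
\end{remark}

Appendix~\ref{app:clt} proves Theorem~\ref{thm:clt} in its vector-valued form.

\section{Out-of-distribution generalization}\label{sec:ood}

To predict under $\PP^0$, \citet{JR24} combine the $K\ge2$ datasets with weights
that sum to one. Suppose that test functions $\phi_1,\dots,\phi_L$ can also be
evaluated on an i.i.d.\ sample of size $n_0$ from $\PP^0$, with sample mean
$\hat\EE^0$. Let $\Phi$ be the $L\times K$ matrix with entries
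$\Phi_{\ell k}=\hat\EE^k[\phi_\ell]-\hat\EE^0[\phi_\ell]$. When negative weights
are allowed, the optimal weights and their estimate are
\[
 \beta^*=\operatorname*{argmin}_{\beta^\intercal\mathbf 1=1}
 \beta^\intercal\Sigma^W\beta,\qquad
 \hat\beta=\operatorname*{argmin}_{\beta^\intercal\mathbf 1=1}\|\Phi\beta\|_2^2 .
\]
Let $C$ be the $K\times(K-1)$ matrix with columns $e_k-e_K$, $k<K$, and put
\[
 \tilde\Phi=\Phi C,\qquad\tilde\Phi^0=-\Phi e_K,\qquad
 \hat\sigma^2=\frac{\|\Phi\hat\beta\|_2^2}{L-K+1}.
\]
A vector $\beta$ that sums to one equals $e_K+C\beta_{1:(K-1)}$. Hence
$\hat\beta_{1:(K-1)}$ is the least-squares coefficient of $\tilde\Phi^0$ on
$\tilde\Phi$, and $\hat\sigma^2$ is the residual variance. We assume that $L\ge K$
is fixed, that $\Sigma^W$ is invertible and that $m/n_0\to0$. The original proof
uses these three conditions implicitly.

\begin{theorem}\label{thm:t}
If $(\phi_1,\dots,\phi_L)$ has identity covariance matrix under $\PP^0$, then
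\[
 \big((\tilde\Phi^\intercal\tilde\Phi)^{-1}\hat\sigma^2\big)^{-1/2}
 \big(\hat\beta_{1:(K-1)}-\beta^*_{1:(K-1)}\big)\xrightarrow{d}t_{K-1}(L-K+1).
\]
Here $t_p(d)$ is the law of a standard Gaussian vector in $\RR^p$ divided by an
independent $\sqrt{\chi^2_d/d}$.
\end{theorem}

The proof, in Appendix~\ref{app:t}, avoids the inverse Wishart theory and the
block matrix identities of the original argument.

\section{Discussion}\label{sec:discussion}

The original proof of Theorem~\ref{thm:clt} treats the perturbation as a
triangular array. It approximates functions by their bin averages, deduces
convergence of the covariance matrices, and checks Lindeberg's condition for
bounded functions. A second approximation then carries both the statistic and its
Gaussian limit from bounded to square-integrable functions.

That route can be shortened. The coefficients $\sqrt m\int_{I_j}f$ tend to zero
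uniformly in $j$ for every $f\in L^2[0,1]$, so one can skip the truncation and use
a multivariate form of the weighted-sum CLT of \citet{HS67}. The shortened proof
still needs an $L^2$ approximation, the covariance limit, the negligibility of the
coefficients, and a CLT for summands with different laws. Sorting keeps only the
$L^2$ approximation. The other three ingredients are replaced by the fact that an
independent permutation of an i.i.d.\ sample is again i.i.d.

Our argument uses that the bins are consecutive intervals in the uniform
coordinate, as they are in \citet{JR24}. This places no restriction on $\PP^0$ or
$h$. We do not treat the more general partitions of \citet{JER24} and
\citet{JinR26}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\subsection{Extended Theorem~\ref{thm:ext}}

\begin{exttheorem}\label{thm:ext}
For every Borel $\phi:\mathcal D\to\RR^L$ that is square-integrable under $\PP^0$,
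\[
 \sqrt m\,\Big(\hat\EE^k[\phi]-\EE^0[\phi]\Big)_{k=1}^K
 \xrightarrow{d}N\big(0,\ \Sigma^W\otimes\Var_{\PP^0}(\phi)\big).
\]
\end{exttheorem}

Theorem~\ref{thm:clt} follows by taking $L=K$ and keeping the $k$-th coordinate
of the $k$-th block.

\subsection{Auxiliary Lemma for Theorem~\ref{thm:clt}}

\begin{lemma}\label{lem:quantile}
Let $F_m$ be the distribution functions of random probability measures on
$[0,1]$, and let $Q_m(u)=\inf\{t\in[0,1]:F_m(t)\ge u\}$. Suppose that
$E[F_m(t)]=t$ and $F_m(t)\to t$ in probability for each $t\in[0,1]$. Then
$E\|f\circ Q_m-f\|^2\to0$ for every Borel $f\in L^2[0,1]$.
\end{lemma}

\begin{proof}
We have $Q_m(u)\le t$ if and only if $u\le F_m(t)$. Since $E[F_m(t)]=t$, the
variable $Q_m(u)$ is uniform under the product of $P$ and $du$. Thus
$E\|f\circ Q_m\|^2=\|f\|^2$, and the seminorm
$N_m(f)=(E\|f\circ Q_m-f\|^2)^{1/2}$ satisfies $N_m(f)\le2\|f\|$.

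The same equivalence gives $1_{[0,t]}\circ Q_m=1_{[0,F_m(t)]}$. By bounded
convergence,
\[
 N_m(1_{[0,t]})^2=E|F_m(t)-t|\to0 .
\]
Hence $\limsup_mN_m(f)\le2\|f-s\|$ for every linear combination $s$ of such
indicators. These step functions are dense in $L^2[0,1]$.
\end{proof}

\subsection{Proof of Extended Theorem~\ref{thm:ext}}

\begin{proof}
Subtracting a constant, assume that $\EE^0[\phi]=0$. Put $f=\phi\circ h$, so that
$\int_0^1f=0$.

\medskip\noindent\emph{Step 1: an i.i.d.\ sum.}
Let $U_1,\dots,U_m$ be i.i.d.\ uniform on $[0,1]$, independent of the weights and
the data. Write $U_{(1)}<\dots<U_{(m)}$ for their sorted values and $R_i$ for the
rank of $U_i$. Define
\[
 M^k=\frac1m\sum_{j=1}^m(W_j^k-1)f(U_{(j)})
    =\frac1m\sum_{i=1}^m(W_{R_i}^k-1)f(U_i).
\]
Given $U_1,\dots,U_m$, the ranks are a fixed permutation, so
$W_{R_1},\dots,W_{R_m}$ are still i.i.d.\ with their original law. Therefore the
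pairs $(W_{R_i},U_i)$ are i.i.d., the two members of a pair are independent, and
the law of a pair does not depend on $m$. The vectors
$(W_{R_i}-\mathbf 1)\otimes f(U_i)$ thus have mean zero and covariance
$\Sigma^W\otimes\Var_{\PP^0}(\phi)$. The i.i.d.\ CLT gives
\begin{equation}\label{eq:iid}
 \sqrt m\,(M^k)_{k=1}^K\xrightarrow{d}
 N\big(0,\ \Sigma^W\otimes\Var_{\PP^0}(\phi)\big).
\end{equation}
By Slutsky's lemma it remains to show that $\hat\EE^k[\phi]=M^k+o_P(m^{-1/2})$.
This can be checked one coordinate at a time, so we fix $k$ and take $\phi$
real-valued.

\medskip\noindent\emph{Step 2: the perturbed mean.}
The empirical distribution function of the $U_i$ satisfies the hypotheses of
Lemma~\ref{lem:quantile}, by unbiasedness and the law of large numbers. Its
quantile function $Q_m$ equals $U_{(j)}$ on $I_j$. Put $g=f-f\circ Q_m$. From
\eqref{eq:model} and $\int_0^1f=0$,
\[
 \bar W^k\,\EE^k[\phi]-M^k=\sum_{j=1}^m(W_j^k-1)\int_{I_j}g .
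\]
The variables $W_j^k-1$ are centered, independent of one another and independent
of $g$. By Cauchy--Schwarz on each bin and Lemma~\ref{lem:quantile},
\[
 m\,E\big[(\bar W^k\,\EE^k[\phi]-M^k)^2\big]
 =\Sigma^W_{kk}\,E\sum_{j=1}^m m\Big(\int_{I_j}g\Big)^2
 \le\Sigma^W_{kk}\,E\|g\|^2\to0 .
\]
Since $\bar W^k\to1$ in probability and $M^k=O_P(m^{-1/2})$ by \eqref{eq:iid},
\begin{equation}\label{eq:pop}
 \EE^k[\phi]=M^k+o_P(m^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the sample mean.}
The $m$ ratios $W_j^k/\bar W^k$ have a common law and sum to $m$, so each has mean
one. By \eqref{eq:model}, $E[\EE^k[\phi^2]]=\EE^0[\phi^2]$. Conditioning on the
weights gives
\[
 m\,E\big[(\hat\EE^k[\phi]-\EE^k[\phi])^2\big]
 \le\frac m{n_k}\,E\big[\EE^k[\phi^2]\big]=\frac m{n_k}\,\EE^0[\phi^2]\to0 .
\]
Together with \eqref{eq:pop}, this shows that
$\hat\EE^k[\phi]=M^k+o_P(m^{-1/2})$.
\end{proof}

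The expansion in Remark~1 is the last statement, with $\tilde W_i=W_{R_i}$ and
$\tilde D_i=h(U_i)$.

\subsection{Proof of Remark~\ref{rem:regimes}}\label{app:regimes}

Let $G^k$ be the distribution function with density $W_j^k/\bar W^k$ on $I_j$,
and let $Q^k$ be its quantile function. The ratios have mean one, so
$E[G^k(t)]=t$. Equations \eqref{eq:iid} and \eqref{eq:pop} do not involve the
sample sizes. Applied with $h$ the identity and $\phi=1_{[0,t]}-t$, they give
$G^k(t)\to t$ in probability. Thus Lemma~\ref{lem:quantile} applies to $G^k$.

Take i.i.d.\ uniform variables $V_{ki}$, independent of the weights and the
$U_i$. Setting $D_{ki}=h(Q^k(V_{ki}))$ gives the data the required joint law.
Assume that $\EE^0[\phi_k]=0$, and put $f_k=\phi_k\circ h$ and
$g_k=f_k\circ Q^k-f_k$. Then $\int_0^1g_k=\EE^k[\phi_k]$, so
\[
 \hat\EE^k[\phi_k]=\EE^k[\phi_k]+\frac1{n_k}\sum_{i=1}^{n_k}f_k(V_{ki})
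 +\frac1{n_k}\sum_{i=1}^{n_k}\Big(g_k(V_{ki})-\int_0^1g_k\Big).
\]
Conditioning on the weights shows that the last term has second moment at most
$E\|g_k\|^2/n_k$, which is $o(1/n_k)$ by Lemma~\ref{lem:quantile}. It therefore
vanishes in probability after multiplication by $\sqrt{a_m}$.

The vector $(\EE^k[\phi_k])_k$ and the $K$ averages
$n_k^{-1}\sum_if_k(V_{ki})$ are mutually independent. After multiplication by
$\sqrt{a_m}$, the vector converges to
$N(0,c_0\Sigma^W\odot\Var_{\PP^0}(\phi))$ by \eqref{eq:iid} and \eqref{eq:pop}.
The $k$-th average converges to $N(0,c_k\Var_{\PP^0}(\phi_k))$ by the i.i.d.\ CLT.
Adding these independent limits proves the remark.\qed

\section{Proof of Theorem~\ref{thm:t}}\label{app:t}

\begin{proof}
Since $m/n_0\to0$, we have $\hat\EE^0[\phi_\ell]-\EE^0[\phi_\ell]=o_P(m^{-1/2})$.
Extended Theorem~\ref{thm:ext} then gives $\sqrt m\,\Phi\xrightarrow{d}Z$, where
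the $L$ rows of $Z$ are i.i.d.\ $N(0,\Sigma^W)$. Almost surely $Z$ has rank $K$.

Write the statistic in the theorem as $T(\Phi)$, with $T=0$ where it is undefined.
The map $T$ is unchanged by positive rescaling of its argument. It is continuous
at every matrix of rank $K$, because there $\Phi C$ has full column rank and
$\Phi\hat\beta\ne0$. By the continuous mapping theorem,
$T(\Phi)\xrightarrow{d}T(Z)$.

To find the law of $T(Z)$, put $X=ZC$ and $\varepsilon=-Z\beta^*$. The response in
the regression is
\[
 -Ze_K=X\beta^*_{1:(K-1)}+\varepsilon .
\]
The first-order condition for $\beta^*$ is $C^\intercal\Sigma^W\beta^*=0$. Thus
the jointly Gaussian $X$ and $\varepsilon$ are uncorrelated, hence independent.
Moreover $\varepsilon\sim N(0,\tau^2\mathrm{Id}_L)$, where
$\tau^2=\beta^{*\intercal}\Sigma^W\beta^*>0$. If $H$ is the orthogonal projection
onto the column space of $X$, the least-squares formulas give
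\[
 T(Z)=\frac{(X^\intercal X)^{-1/2}X^\intercal\varepsilon}
           {\|\varepsilon-H\varepsilon\|_2/\sqrt{L-K+1}} .
\]
Condition on $X$, and extend the $K-1$ orthonormal columns of
$X(X^\intercal X)^{-1/2}$ to an orthonormal basis of $\RR^L$. In this basis the
coordinates of $\varepsilon$ are i.i.d.\ $N(0,\tau^2)$. The numerator consists of
the first $K-1$ coordinates, and the denominator is the root mean square of the
other $L-K+1$. So $T(Z)\sim t_{K-1}(L-K+1)$ given $X$, and hence also
unconditionally.
\end{proof}

\end{document}
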